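\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\algrenewcommand{\algorithmicrequire}{\emph{Input:}}
\algrenewcommand{\algorithmicensure}{\emph{Output:}}

\newcommand{\K}{\mathsf{K}}
\newcommand{\SSS}{\texttt{SSS}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof for the product of quasiseparable matrices\\ in \SSS{} format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequentially semi-separable (\SSS) generators store a quasiseparable matrix in
space linear in its dimension. Pernet, Signargout and Villard showed that, over
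any field, two $n\times n$ matrices with \SSS{} generators of order $s$ on the same
grid can be multiplied into a generator of order $2s$ at a cost with leading term
$(31+2^\omega)C_\omega ns^{\omega-1}$, where $C_\omega s^\omega$ is the cost of a
dense $s\times s$ product.

We give a short and self-contained proof of this theorem. Apart from a final
regrouping of blocks, the algorithm turns out to be one product of $3\times3$ block
matrices per index. Its correctness then follows from a single substitution in the
equations of the matrix-vector product, with no case analysis. We also note that
skipping known zero blocks lowers the constant $31+2^\omega$ to $33$.
\end{abstract}

\noindent\textbf{Keywords.} Quasiseparable matrix, SSS generator, matrix product,
state equations

\section{Introduction}

Quasiseparable matrices include band matrices and their inverses, and are used in
both numerical and exact linear algebra. One computes with them through compact
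generators, among which the \SSS{} format \cite{DV98,EG99,CDGPV02,EG05} is standard.
See \cite{CGR18} for an introduction and \cite{EGH14} for a full account.

\begin{definition}
A square matrix is $s$-quasiseparable if each of its submatrices lying strictly
above, or strictly below, the diagonal has rank at most $s$.
\end{definition}

This paper is about the product theorem of Pernet, Signargout and Villard
\cite[Theorem~6.1]{PSV23}: their algorithm \textsc{SSSxSSS} turns $s$-\SSS{}
generators for $A$ and $B$, on the same grid, into a $2s$-\SSS{} generator for $AB$
in $(31+2^\omega)C_\omega ns^{\omega-1}$ operations. Our aim is a complete proof
which also explains where the formulas of the algorithm come from.

\smallskip\noindent
\emph{Complexity bound notation.}
The cost model is that of \cite{PSV23}. Costs are numbers of operations in an
arbitrary field $\K$, of which we keep the leading term as $s$ and $n/s$ grow.
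The update $X\gets X+YZ$ on $m\times m$ matrices costs $C_\omega m^\omega$, with
$C_3=2$. A \emph{block product} is such an update with $m=s$. Hence $c$ block
products for each of $n/s$ indices cost $c\,C_\omega ns^{\omega-1}$.

\subsection{Proofs for the product}

That $AB$ is $2s$-quasiseparable is immediate from a $2\times2$ block product
\cite[\S 3]{CGR18}, but this gives neither the generator nor the cost. Product
algorithms running in time linear in $n$ are found in
\cite{EG99,CDGPV02,EG05,EGH14}. The version of \cite{PSV23} saves four products per
index by storing intermediate results.

The proof in \cite{PSV23} works on the entries of the product. It derives closed
forms for two accumulators, treats the blocks on, above and below the diagonal
separately, and sorts the terms of an off-diagonal sum $\sum_kA_{i,k}B_{k,j}$ into
five types. The comparison of these sums with the output is left to the reader.

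The closest approach to ours is the calculus of time-varying systems of Dewilde and
van der Veen \cite{DV98}. Each factor is written as the sum of a diagonal, a lower
and an upper part, the last two through resolvents of block shifts (see
\cite[Eq.~(4)]{CGR18}). The product then has nine terms. Two of them are cascades of
systems running in the same direction. The two mixed terms are each split again in
three by solving a Stein equation, and the pieces have to be collected into a
generator of the right size.

\subsection{Contributions}

We split neither the factors nor the product into triangular parts, and never expand
an entry of $AB$. The seven matrices of index $i$ of a generator are kept together
in a $3\times3$ block matrix $M_i$. We observe that the two recurrences and the seven
formulas of \textsc{SSSxSSS} are the nine blocks of
\[
  M_i^A\,\diag(G_{i-1},I,H_i)\,M_i^B,
\]
where $G$ and $H$ are the accumulators. In Section~\ref{sec:prod} one substitution
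proves all of them at once, and the cost is read off the zero pattern of $M_i$. The
only other ingredients are the matrix-vector recurrences (Section~\ref{sec:format})
and the merging of consecutive blocks (Section~\ref{sec:comp}). Both are proved here,
so that the argument depends on no cited result.

Several ideas are borrowed. The state equations, and the use of a Stein equation to
decouple two systems by a change of state, are classical in systems theory
\cite{DV98}. Up to the order of its blocks, $M_i$ is the \emph{spinner matrix} of
Govindarajan, Chandrasekaran and Dewilde \cite[\S 3.3]{GCD24}, who obtain closure
under products from a characterization by ranks. The two algorithms below are those
of \cite{PSV23}, rewritten. What we have not found elsewhere is the expression of
the whole algorithm as one product of spinner matrices, and the proof it leads to.

Table~\ref{tab:cost} lists the costs. It includes a small saving, with unchanged
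output, which comes from not multiplying by blocks known to be zero.

\begin{table}[ht]
\centering
\caption{Cost of the product of two $s$-\SSS{} generators on the same grid}
\label{tab:cost}
\smallskip
\begin{tabular}{l|ccc|c}
\toprule
 & \multicolumn{3}{c|}{Coefficient of $C_\omega ns^{\omega-1}$} & $\omega=3$\\
 & Local products & Compression & Total & Total\\
\midrule
As in \cite{PSV23}  & $21$ & $10+2^\omega$ & $31+2^\omega$ & $78ns^2$\\
Zero blocks skipped & $21$ & $12$          & $33$          & $66ns^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Presentation of the format}\label{sec:format}

\subsection{\SSS{} generators}

We use two parameters, the step $t$ of the grid and the dimension $r$ of the
transition matrices.

\begin{definition}
Let $A\in\K^{n\times n}$, with $n=Nt$, be cut into $t\times t$ blocks $A_{i,j}$.
A $(t,r)$-\SSS{} generator for $A$ consists of matrices $D_i\in\K^{t\times t}$,
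$P_i,U_i\in\K^{t\times r}$, $Q_i,V_i\in\K^{r\times t}$ and
$R_i,W_i\in\K^{r\times r}$, for $1\le i\le N$, such that
\begin{equation}\label{eq:def}
A_{i,j}=\begin{cases}
P_iR_{i-1}\cdots R_{j+1}Q_j & \text{if } i>j,\\
D_i & \text{if } i=j,\\
U_iW_{i+1}\cdots W_{j-1}V_j & \text{if } i<j.
\end{cases}
\end{equation}
It is a $t$-\SSS{} generator when $r=t$. We identify it with the sequence of matrices
\[
M_i=\mat{0&V_i&W_i\\ P_i&D_i&U_i\\ R_i&Q_i&0},\qquad 1\le i\le N.
\]
\end{definition}

The blocks $P_1,R_1,V_1,W_1$ and $Q_N,R_N,U_N,W_N$ do not occur in \eqref{eq:def}.
They may take any value, and are set to zero when not supplied.

If $t$ does not divide $n$, the last block row and column of $A$ are shorter. For
the product of $s$-\SSS{} generators we may nevertheless assume that $2s$ divides
$n$. Indeed, padding the generators with zeros gives generators for $\diag(A,0)$ and
$\diag(B,0)$, whose product is $\diag(AB,0)$, and the added rows and columns are
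deleted from the last blocks of the output. This increases $n$ by less than $2s$ and
does not change the leading term of the cost.

\subsection{Application to a vector}

Vectors of $\K^n$ are cut into $N$ blocks along the grid. The usual matrix-vector
algorithm involves auxiliary vectors $g_i,h_i\in\K^r$ for $0\le i\le N$, called
\emph{states}.

\begin{proposition}\label{prop:state}
Let $(M_i)$ be a $(t,r)$-\SSS{} generator for $A$. For each $x\in\K^n$, the state
equations
\begin{equation}\label{eq:state}
\mat{h_{i-1}\\ y_i\\ g_i}=M_i\mat{g_{i-1}\\ x_i\\ h_i}\quad(1\le i\le N),
\qquad g_0=h_N=0,
\end{equation}
have exactly one solution $(g,h,y)$, and it satisfies $y=Ax$.
\end{proposition}

\begin{proof}
The last row determines $g$ by increasing index and the first row determines $h$ by
decreasing index:
\[
g_{i-1}=\sum_{j<i}R_{i-1}\cdots R_{j+1}Q_jx_j,\qquad
h_i=\sum_{j>i}W_{i+1}\cdots W_{j-1}V_jx_j.
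\]
By \eqref{eq:def}, the middle row is then $y_i=\sum_jA_{i,j}x_j$.
\end{proof}

Any sequence $(M_i)$ of the above shape generates some matrix. To prove that this
matrix is $C$, it is therefore enough to exhibit, for each $x$, states which satisfy
\eqref{eq:state} with $y=Cx$. Both algorithms are proved in this way.

\section{Compression of a generator}\label{sec:comp}

The product is first obtained as an $(s,2s)$-\SSS{} generator.
Algorithm~\ref{alg:comp}, from \cite[\S 5.1]{PSV23}, doubles the step of the grid by
merging the indices in pairs.

\begin{algorithm}[ht]
\caption{\textsc{SssCompression}}\label{alg:comp}
\begin{algorithmic}[1]
\Require $(M_i)_{1\le i\le N}$ an $(s,2s)$-\SSS{} generator for $C$, with $N$ even
\Ensure $(M'_i)_{1\le i\le N/2}$ a $2s$-\SSS{} generator for $C$
\For{$i=1,\dots,N/2$, with $a=2i-1$ and $b=2i$,}
\State $M'_i\gets\left[\begin{array}{c|cc|c}
0 & V_a & W_aV_b & W_aW_b\\ \hline
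P_a & D_a & U_aV_b & U_aW_b\\
P_bR_a & P_bQ_a & D_b & U_b\\ \hline
R_bR_a & R_bQ_a & Q_b & 0
\end{array}\right]$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:comp}
Algorithm~\ref{alg:comp} is correct and costs $(10+2^\omega)C_\omega ns^{\omega-1}$.
If the $R_i$ are block lower triangular and the $W_i$ are block upper triangular,
with $s\times s$ blocks, it can be run in $12\,C_\omega ns^{\omega-1}$.
\end{proposition}

\begin{proof}
Take the solution of \eqref{eq:state}, for which $y=Cx$. Among the six equations of
indices $a$ and $b$, substitute $g_a=R_ag_{a-1}+Q_ax_a$ and $h_a=V_bx_b+W_bh_b$ in
the other four. This gives the state equations of $M'_i$, for the states of even
index and the same $x$ and $y$. Hence $(M'_i)$ generates $C$.

At each of the $n/(2s)$ steps, $W_aV_b$, $U_aW_b$, $P_bR_a$ and $R_bQ_a$ take four
block products each, $U_aV_b$ and $P_bQ_a$ take two each, and $W_aW_b$ and $R_bR_a$
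each cost as much as $2^\omega$. The total is $2(10+2^\omega)$. In the triangular
case these numbers become three, two and four, for a total of $2\cdot12$.
\end{proof}

\section{Product in \SSS}\label{sec:prod}

A superscript indicates the matrix to which a generator belongs. Starting from
$G_0=H_N=0$, we define $s\times s$ matrices by the single equation
\begin{equation}\label{eq:key}
\mat{H_{i-1}&\hat V_i&\hat W_i\\ \hat P_i&\hat D_i&\hat U_i\\ \hat R_i&\hat Q_i&G_i}
= M_i^A\,\Gamma_i\,M_i^B,
\qquad \Gamma_i=\diag(G_{i-1},I,H_i),\qquad 1\le i\le N.
\end{equation}
This definition is not circular: because $M_i^A$ and $M_i^B$ have zero corners, $G_i$
does not depend on $H_i$, nor $H_{i-1}$ on $G_{i-1}$. These two corners of
\eqref{eq:key} are Lines~\ref{line:g} and~\ref{line:h} of Algorithm~\ref{alg:prod}.

\begin{algorithm}[ht]
\caption{\textsc{SSSxSSS}}\label{alg:prod}
\begin{algorithmic}[1]
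\Require $(M_i^A)$, $(M_i^B)$ two $s$-\SSS{} generators for $A,B\in\K^{n\times n}$,
padded so that $N=n/s$ is even
\Ensure a $2s$-\SSS{} generator for $C=AB$
\State $G_0\gets0$; $H_N\gets0$
\State \textbf{for} $i=1,\dots,N$ \textbf{do}
  $G_i\gets(R_i^AG_{i-1})W_i^B+Q_i^AU_i^B$ \label{line:g}
\State \textbf{for} $i=N,\dots,1$ \textbf{do}
  $H_{i-1}\gets(W_i^AH_i)R_i^B+V_i^AP_i^B$ \label{line:h}
\For{$i=1,\dots,N$}
\State compute the rest of \eqref{eq:key} as $(M_i^A\Gamma_i)M_i^B$,
  reusing $R_i^AG_{i-1}$ and $W_i^AH_i$
\State {\renewcommand{\arraystretch}{1.25}%
$M_i^C\gets\left[\begin{array}{cc|c|cc}
0&0&\hat V_i&W_i^A&\hat W_i\\
0&0&V_i^B&0&W_i^B\\ \hline
\hat P_i&P_i^A&\hat D_i&U_i^A&\hat U_i\\ \hline
R_i^B&0&Q_i^B&0&0\\
\hat R_i&R_i^A&\hat Q_i&0&0
\end{array}\right]$}
\EndFor
\State \Return $\textsc{SssCompression}\big((M_i^C)_{1\le i\le N}\big)$
\end{algorithmic}
\end{algorithm}

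\begin{theorem}\label{th:prod}
Over any field $\K$, given $s$-\SSS{} generators on the same grid for
$A,B\in\K^{n\times n}$, Algorithm~\ref{alg:prod} returns a $2s$-\SSS{} generator for
$AB$ at cost
\[
\mathsf T_{\mathtt{SSSxSSS}}(n,s)=(31+2^\omega)\,C_\omega ns^{\omega-1}.
\]
If zero blocks are skipped during the compression, the cost is
$33\,C_\omega ns^{\omega-1}$.
\end{theorem}

\begin{proof}
Let $x\in\K^n$. By Proposition~\ref{prop:state}, there are states $g,h$ for $y=Bx$
and states $g',h'$ for $z=Ay$. Set
\begin{equation}\label{eq:subst}
u_i=g'_i-G_ih_i,\qquad v_i=h'_i-H_ig_i\qquad(0\le i\le N).
\end{equation}
Then $u_0=v_N=0$, and the state equations of $B$ give
\[
\mat{g'_{i-1}\\ y_i\\ h'_i}
=\mat{u_{i-1}\\ 0\\ v_i}+\Gamma_i\mat{h_{i-1}\\ y_i\\ g_i}
=\mat{u_{i-1}\\ 0\\ v_i}+\Gamma_iM_i^B\mat{g_{i-1}\\ x_i\\ h_i}.
\]
Multiply on the left by $M_i^A$. By the state equations of $A$ and by \eqref{eq:key},
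\[
\mat{h'_{i-1}\\ z_i\\ g'_i}
=\mat{0&W_i^A\\ P_i^A&U_i^A\\ R_i^A&0}\mat{u_{i-1}\\ v_i}
+\mat{H_{i-1}&\hat V_i&\hat W_i\\ \hat P_i&\hat D_i&\hat U_i\\ \hat R_i&\hat Q_i&G_i}
 \mat{g_{i-1}\\ x_i\\ h_i}.
\]
Move the corner terms $H_{i-1}g_{i-1}$ and $G_ih_i$ to the left-hand side, whose
blocks become $v_{i-1}$, $z_i$ and $u_i$ by \eqref{eq:subst}. We obtain rows $1$, $3$
and $5$ of
\[
\mat{v_{i-1}\\ h_{i-1}\\ z_i\\ g_i\\ u_i}
=M_i^C\mat{g_{i-1}\\ u_{i-1}\\ x_i\\ v_i\\ h_i},
\]
and rows $2$ and $4$ are state equations of $B$. Thus the states $(g_i,u_i)$ and
$(v_i,h_i)$ satisfy \eqref{eq:state} for $(M_i^C)$ with output $z=ABx$, so that
$(M_i^C)$ is an $(s,2s)$-\SSS{} generator for $AB$. By Proposition~\ref{prop:comp},
the output is correct.

Forming $M_i^A\Gamma_i$ takes $4$ block products. Outside the zero corners, the
block columns of this matrix have $2$, $3$ and $2$ blocks, as do the block rows of
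$M_i^B$. Equation~\eqref{eq:key}, including Lines~\ref{line:g} and~\ref{line:h},
therefore takes $4+2^2+3^2+2^2=21$ block products per index.
Proposition~\ref{prop:comp} adds $10+2^\omega$ to this constant. As the $R_i^C$ are
block lower triangular and the $W_i^C$ block upper triangular, it adds only $12$ when
zero blocks are skipped.
\end{proof}

The proof did not need the values of the seven blocks with a hat. We list them only
to show that Algorithm~\ref{alg:prod} is the algorithm of \cite{PSV23}:
\begin{align*}
\hat P_i&=D_i^AP_i^B+(U_i^AH_i)R_i^B, &
\hat U_i&=D_i^AU_i^B+(P_i^AG_{i-1})W_i^B,\\
\hat Q_i&=Q_i^AD_i^B+(R_i^AG_{i-1})V_i^B, &
\hat V_i&=V_i^AD_i^B+(W_i^AH_i)Q_i^B,\\
\hat R_i&=Q_i^AP_i^B, &
\hat W_i&=V_i^AU_i^B,\\
\hat D_i&=D_i^AD_i^B+(P_i^AG_{i-1})V_i^B+(U_i^AH_i)Q_i^B.
\end{align*}
The accumulator called $G_i$ there is our $G_{i-1}$, and the values stored in the
temporaries $S_i$ and $T_i$ are the four products in $M_i^A\Gamma_i$. The two
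presentations have the same output and the same number of block products, so
Theorem~\ref{th:prod} contains \cite[Theorem~6.1]{PSV23}. As in that theorem, the
factors must share a grid, and the output has order $2s$ even when $AB$ admits a
smaller generator.

\end{document}
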